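\documentclass[a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,top=88pt,bottom=88pt,left=72pt,right=72pt]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{nosep}

\theoremstyle{plain}
\newtheorem{theorem}{\sffamily Theorem}[section]
\newtheorem{proposition}[theorem]{\sffamily Proposition}
\newtheorem{lemma}[theorem]{\sffamily Lemma}
\newtheorem{corollary}[theorem]{\sffamily Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{\sffamily Definition}
\newtheorem{remark}[theorem]{\sffamily Remark}
\numberwithin{equation}{section}

\newcommand*{\defeq}{\coloneqq}
\newcommand*{\bR}{\mathbb{R}}
\newcommand*{\bZ}{\mathbb{Z}}
\newcommand*{\bP}{\mathbb{P}}
\newcommand*{\bE}{\mathbb{E}}
\newcommand*{\cE}{\mathcal{E}}
\newcommand*{\cG}{\mathcal{G}}
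\newcommand*{\cX}{\mathcal{X}}
\newcommand*{\rd}{\mathrm{d}}
\newcommand*{\nn}{\boldsymbol{n}}
\newcommand*{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\jb}[1]{\langle #1 \rangle}
\renewcommand*{\geq}{\geqslant}
\renewcommand*{\leq}{\leqslant}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title{On the small-ball probabilities of Mat\'ern level set priors and their relation to perimeter regularisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\small
\noindent\textbf{\textsf{Abstract.}}
A level set prior is the law of the set on which a Gaussian random field is positive.
It is an image of an angular central Gaussian measure, and a standard prior for unknown shapes.
For centred Mat\'ern fields of every smoothness $\nu>0$, in every dimension $d\geq2$, we find the exact logarithmic asymptotics of the prior mass of a ball of radius $r\to0$, in the two-sided Hausdorff distance, about any smooth shape $A$ compactly contained in the domain.
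For the exponential covariance in the plane, the negative log-mass is asymptotic to $\frac{\pi}{2}\Per(A)/(r\sqrt{\log(1/r)})$.
For rougher planar fields it is asymptotic to a constant multiple of $\Per(A)/r$.
In all other cases it grows like $r^{-2(d-1)/(2\ν+d-1)}$, and the coefficient is given by a variational problem over the level set functions of $A$; this coefficient controls the perimeter but is not controlled by it.
We discuss the consequences for Onsager--Machlup functionals and for the comparison of smooth shapes under a posterior measure.

\smallskip\noindent\textbf{\textsf{Keywords.}}
Angular central Gaussian measure $\bullet$ Bayesian level set inversion $\bullet$ Onsager--Machlup functional $\bullet$ perimeter regularisation $\bullet$ small-ball probabilities

\smallskip\noindent\textbf{\textsf{2020 Mathematics Subject Classification.}}
28C20 $\bullet$ 60D05 $\bullet$ 60G15 $\bullet$ 60G60 $\bullet$ 62F15
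\end{abstract}

\section{Introduction}

The masses that a prior gives to small balls reveal the penalty that it imposes.
For a Gaussian prior they yield half the squared Cameron--Martin norm as Onsager--Machlup (OM) functional, which links maximum a posteriori (MAP) estimation to Tikhonov regularisation \citep{DLSV}.
\citet{LST} showed that this link breaks once the Gaussian is projected onto the unit sphere: the OM functional of the resulting angular central Gaussian (ACG) measure is finite only on the leading eigenspace of the covariance.

A principal motivation for ACG priors in infinite dimensions is level set inversion, or binary classification, where the data depend on a field $u$ only through the set $\{u>0\}$ \citep{LRSS}.
The unknown is then a shape, and the question is which penalty the prior places on shapes.
The sphere does not answer it, by the result just quoted.
Nor does the ambient Hilbert space, where shrinking $u$ lowers the Tikhonov functional without changing the shape \citep{ILS}.
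\citet{DDEHS} asked how Bayesian binary inversion relates to the classical penalty, the perimeter.
They obtained the perimeter as a $\Gamma$-limit for phase-field priors; for level set priors they showed that sufficiently smooth fields give samples of finite perimeter.

This article computes the small-ball masses of the level set prior directly on the space of shapes.
Our main result, Theorem~\ref{thm:main}, gives their exact logarithmic asymptotics about smooth shapes, in the two-sided Hausdorff distance, for all centred Mat\'ern fields in dimension $d\geq2$.
The penalty that emerges is a multiple of the perimeter if and only if $d=2$ and the smoothness parameter is at most $\frac12$.
At the critical value, which is the exponential covariance, the constant is explicit.
In every other case the penalty is strictly stronger than the perimeter.

Our starting point is the observation of \citet{LST} that a small ball for a scale-invariant prior is a narrow cone for the Gaussian, whose mass comes from samples of diverging amplitude.
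Here the cone is not circular and the limiting direction must itself be found.
Shifting a field to force its sign is familiar from work on nodal sets of prescribed topology \citep{NS,GW} and on entropic repulsion \citep{BDZ,FFM}.
Our treatment of the field along the interface follows the subadditivity and localisation ideas used for small-deviation constants \citep{LiLinde,MasonShi,LifshitsLinde}.
We know of no earlier sharp asymptotics for the probability that a Gaussian excursion set approximates a given shape to vanishing tolerance.

Section~\ref{sec:notation} collects the tools that we need, and Section~\ref{sec:main} states and proves the theorem.
Section~\ref{sec:discussion} draws the consequences for Bayesian inverse problems, and Section~\ref{sec:future} lists some questions that remain open.

\section{Notation and background}
\label{sec:notation}

\subsection{General notation}

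Throughout, $d\geq2$, $\nu>0$, $s\defeq\nu+\frac d2$ and $p\defeq(d-1)/\nu$.
The domain $D$ is the closure of a non-empty bounded open subset of $\bR^d$.
We write $\jb{\xi}\defeq(1+\abs{\xi}^2)^{1/2}$ and $\widehat h(\xi)\defeq\int e^{-i\xi\cdot x}h(x)\,\rd x$.
On $\bR^n$ we set $\norm{h}_{H^\theta}^2\defeq(2\pi)^{-n}\int\jb{\xi}^{2\theta}\abs{\widehat h}^2\,\rd\xi$, and $\norm{h}_{\dot H^\theta}$ is defined with $\abs{\xi}$ in place of $\jb{\xi}$.
We put $\osc_t w\defeq\sup_{\abs{x}\leq t}\abs{w(x)-w(0)}$, and $\abs{U}$ denotes the $(d-1)$-dimensional measure of $U$.
A condition containing $\pm$ is required for both signs.
Positive constants $c$ and $C$ may change from line to line and never depend on the radius $r$.

\subsection{Gaussian measures}

Let $G$ be a centred Gaussian vector in a separable Banach space, with Cameron--Martin norm $\norm{\cdot}_G$.
We use the following facts; see \citet{Bogachev} where no other source is given.
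\begin{enumerate}[label=(G\arabic*)]
\item\label{G:lc}
The law of $G$ is log-concave.
In particular, $\bP[G+w\in W]\leq\bP[G\in W]$ for every $w$ and every closed symmetric convex $W$ (Anderson's inequality).
\item\label{G:gci}
$\bP[G\in\bigcap_iW_i]\geq\prod_i\bP[G\in W_i]$ for countably many closed symmetric convex sets $W_i$ \citep{Royen}.
\item\label{G:shift}
If $W$ is a symmetric Borel set, then $\bP[G\in W+h]\geq e^{-\norm{h}_G^2/2}\,\bP[G\in W]$.
For any Borel set $W$, the Cameron--Martin formula and H\"older's inequality give
\[
\sqrt{-\log\bP[G\in W+h]}\leq\sqrt{-\log\bP[G\in W]}+\norm{h}_G/\sqrt2 .
\]
\item\label{G:conc}
If $\Theta$ is continuous and $\abs{\Theta(w+h)-\Theta(w)}\leq\norm{h}_G$ for all $w,h$, then $\bP[\Theta(G)\leq\bE\Theta(G)-R]\leq e^{-R^2/2}$ for $R>0$.
For a continuous seminorm $q$, $\bP[q(G)>R\,\bE q(G)]\leq Ce^{-cR^2}$ with universal constants.
\item\label{G:harge}
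Let $K$ be closed and convex with $\bP[G\in K]>0$, and let $m\defeq\bE[G\mid G\in K]$.
Then $\bE[q(G-m)^j\mid G\in K]\leq\bE\,q(G)^j$ for every continuous seminorm $q$ and $j=1,2$.
\end{enumerate}
\citet[Theorem~1.1]{Harge} proves \ref{G:harge} on $\bR^n$, for every convex test function and every log-concave reweighting of a Gaussian.
The form above follows by writing $q$ as the supremum of countably many linear functionals.

\subsection{Mat\'ern fields}
\label{subsec:matern}

Let $u$ be the continuous centred Gaussian field on $\bR^d$ with stationary covariance
\[
k(x)\defeq c_{d,\nu}\int e^{i\xi\cdot x}\jb{\xi}^{-2s}\,\rd\xi,\qquad k(0)=1 .
\]
If $\nu=\frac12$, then $k(x)=e^{-\abs{x}}$.
A stationary field with spectral density $S$ has squared Cameron--Martin norm $(2\pi)^{-2d}\int\abs{\widehat h}^2/S$.
We regard fields as random elements of $C(D)$, and identify a Cameron--Martin vector with its extension to $\bR^d$ of least norm.
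The Cameron--Martin space of $u$ on $\bR^d$ is $H\defeq H^s(\bR^d)$, with
\[
\norm{h}_H^2\defeq(2\pi)^{-d}c_{d,\nu}^{-1}\norm{h}_{H^s}^2 ;
\]
the prefactor is $1/(2\pi)$ when $d=2$ and $\nu=\frac12$.

We split $u$ into scales by the finite-range decomposition of \citet{Bauerschmidt}.
Fix an even Schwartz function $\varphi\geq0$ on $\bR$ with $\widehat\varphi$ supported in $[-1,1]$ and $\int_0^\infty t^{2s-1}\varphi(t)\,\rd t=c_{d,\nu}$, and put
\[
S_{a,b}(\xi)\defeq\int_a^bt^{2s-1}\varphi(t\jb{\xi})\,\rd t .
\]
Since $S_{0,\infty}=c_{d,\nu}\jb{\xi}^{-2s}$, we may write $u=X_\ell+Y_\ell$ with independent isotropic fields of spectral densities $S_{0,\ell}$ and $S_{\ell,\infty}$.
The function $\varphi(t\jb{\xi})$ is a superposition of the Klein--Gordon multipliers $\cos(\tau\jb{\xi})$ with $\abs{\tau}\leq t$.
By finite speed of propagation, the restrictions of $X_\ell$ to sets more than $\ell$ apart are therefore independent.

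Let $\beta=\nu$ if $\nu<1$, and let $\beta\in(0,1)$ be arbitrary otherwise.
The spectral densities bound the variances of increments, and Dudley's entropy bound then gives
\begin{equation}
\label{eq:osc}
\bE\osc_tu\leq Ct^\beta,\qquad\text{and}\qquad\bE\osc_tY_\ell\leq C\min\{t^\nu,t\ell^{\nu-1}\}\quad\text{if $\nu<1$.}
\end{equation}

Let $Z_L$ be the field with spectral density $\int_0^Lt^{2s-1}\varphi(t\abs{\xi})\,\rd t$.
The spectral density of $\delta^{-\nu}X_{L\delta}(\delta\,\cdot)$ is the same integral with $(\delta^2+\abs{\xi}^2)^{1/2}$ in place of $\abs{\xi}$, and is at most $C_L\jb{\xi}^{-2s}$.
Hence this field converges in law to $Z_L$, locally uniformly, as $\delta\to0$.
By Skorokhod's theorem and Euclidean invariance, we obtain the following for $\rho\in\{0,1\}$.
\begin{enumerate}[label=(C)]
\item\label{coupling}
Fix $L,M,\eps,\gamma'>0$.
Let $T\colon[0,M]^{d-1}\times[-M,M]\to\bR^d$ be continuous.
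If $\delta$ is small enough, and $\delta^{-1}T(x,t)$ is uniformly close enough to an isometric image of $(x,\rho t)$, then $\delta^{-\nu}X_{L\delta}(T(x,t))$ and $Z_L(x,\rho t)$ can be coupled so as to differ by at most $\eps$ everywhere, with probability at least $1-\gamma'$.
\end{enumerate}

\subsection{Level set priors}

For $A,A'\subseteq D$, the \emph{two-sided Hausdorff distance} is
\[
d_\cX(A,A')\defeq\min\bigl\{1,\max\{d_{\mathrm H}(A,A'),\,d_{\mathrm H}(D\setminus A,D\setminus A')\}\bigr\},
\]
where $d_{\mathrm H}$ is the Hausdorff distance.
Identifying sets at distance zero gives a separable metric space $\cX$, whose open balls we denote by $B(A,r)$.

\begin{definition}
The \emph{Mat\'ern level set prior} $\mu$ is the law on $\cX$ of $\{x\in D\mid u(x)>0\}$.
A \emph{smooth shape} is a non-empty open set $A$, with closure in the interior of $D$, that lies locally on one side of its $C^\infty$ boundary $\Gamma$.
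Its perimeter is $\Per(A)\defeq\abs{\Gamma}$.
\end{definition}

Since $\{u>0\}$ depends only on $u/\norm{u}_{L^2(D)}$, the measure $\mu$ is an image of an ACG measure.

Given a smooth shape $A$, let $b$ be the signed distance to $\Gamma$, positive in $A$.
Let $\nn$ be the inward unit normal and write $x_t\defeq x+t\nn(x)$ for $x\in\Gamma$.
Fix $\eta\in(0,1)$ so small that $(x,t)\mapsto x_t$ is a diffeomorphism from $\Gamma\times(-3\eta,3\eta)$ onto $\{\abs{b}<3\eta\}\subseteq D$, and that the projection $x_t\mapsto x$ is $\frac32$-Lipschitz on this tube.
Fix an even smooth $\zeta\colon\bR\to[0,1]$ that equals $1$ on $[-\eta,\eta]$ and is supported in $[-2\eta,2\eta]$.
Small balls about $A$ correspond to the closed convex cones
\[
K_r\defeq\{w\in C(D)\mid w\geq0\text{ on }\{b\geq r\}\text{ and }w\leq0\text{ on }\{b\leq-r\}\}.
\]

\begin{lemma}
\label{lem:cone}
For $0<r<\eta$, $\mu(B(A,r))=\bP[u\in K_r]$.
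\end{lemma}

\begin{proof}
If $d_\cX(A,\{w>0\})<r$, then $w\in K_r$.
If $w$ is interior to $K_r$, then it satisfies the defining inequalities strictly, and by compactness it does so for some $r'<r$.
Every point of $A$ is within $r'$ of $\{b\geq r'\}$, and every point of $D\setminus A$ is within $r'$ of $D\cap\{b\leq-r'\}$, so $d_\cX(A,\{w>0\})\leq r'$.
Finally, take a smooth $h$ interior to $K_r$.
Each line in the direction $h$ meets $\partial K_r$ at most once, so $\bP[u\in\partial K_r]=0$.
\end{proof}

\section{Main result}
\label{sec:main}

Note that $s\leq\frac32$ precisely when $d=2$ and $\nu\leq\frac12$.
Define
\begin{equation}
\label{eq:kappa}
\kappa\defeq\lim_{\eps\to0}-\eps^p\log\bP\bigl[\abs{u}\leq\eps\text{ on }[0,1]^{d-1}\times\{0\}\bigr].
\end{equation}
Lemma~\ref{lem:smallball} shows that this limit exists in $(0,\infty)$.

\begin{theorem}
\label{thm:main}
Let $\mu$ be the Mat\'ern level set prior with smoothness $\nu>0$ in dimension $d\geq2$.
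For every smooth shape $A$,
\[
\lim_{r\to0}\frac{-\log\mu(B(A,r))}{N(r)}=J(A)\in(0,\infty),
\]
where $N$ and $J$ are as follows.
\begin{enumerate}[label=(\alph*)]
\item\label{case:rough}
If $d=2$ and $\nu<\frac12$, then, for a constant $\sigma\in(0,\infty)$ depending only on $\nu$,
\[
N(r)=\frac1r,\qquad J(A)=\sigma\Per(A).
\]
\item\label{case:critical}
If $d=2$ and $\nu=\frac12$, then
\[
N(r)=\frac{1}{r\sqrt{\log(1/r)}},\qquad J(A)=\frac\pi2\Per(A).
\]
\item\label{case:smooth}
If $d\geq3$ or $\nu>\frac12$, then $N(r)=r^{-2(d-1)/(2\nu+d-1)}$ and
\begin{equation}
\label{eq:J}
J(A)=\inf\left\{\frac12\norm{v}_H^2+\kappa\int_\Gamma(\partial_{\nn}v)^{-p}\,\middle|\,v\in H,\ v\geq0\text{ on }A,\ v\leq0\text{ on }D\setminus A\right\}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
\label{rem:trace}
In case \ref{case:smooth} we have $s>\frac32$.
The Sobolev embedding in the normal variable gives $\theta>0$ such that
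\begin{equation}
\label{eq:trace}
\text{$t\mapsto\partial_tv(x_t)$ belongs to $C^{0,\theta}([-\eta,\eta];L^2(\Gamma))$, with norm at most $C\norm{v}_H$.}
\end{equation}
Thus $\partial_{\nn}v\in L^2(\Gamma)$ is defined, and it is nonnegative for the functions in \eqref{eq:J}, which we call \emph{admissible}; we read $0^{-p}$ as $+\infty$.
By \eqref{eq:trace} and Jensen's inequality, $\int_\Gamma(\partial_{\nn}v)^{-p}\geq c\norm{v}_H^{-p}$, so $J(A)>0$.
Fix $v_0\in C_c^\infty(\bR^d)$ that equals $b$ near $\Gamma$ and has the sign of $b$ throughout $D$.
Testing with $v_0$ shows that $J(A)<\infty$.
\end{remark}

\subsection{Formal calculations}

The following heuristic is not used in the proof, but it explains the three cases.
Suppose that $u$ is $Tv$ plus noise, where $v$ is admissible and $T$ is large.
The shift costs $\frac12T^2\norm{v}_H^2$.
The zero set stays within $r$ of $\Gamma$ if the noise on $\Gamma$ is smaller than $Tr\,\partial_{\nn}v$, and by \eqref{eq:kappa} this should cost $\kappa\int_\Gamma(Tr\,\partial_{\nn}v)^{-p}$.
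The two costs balance when $T^2=r^{-2p/(p+2)}$, which gives \ref{case:smooth}.

This reasoning treats the noise as constant across the tube $\{\abs{b}\leq r\}$.
The length $\delta$ over which the noise varies by $Tr$ is given by $\delta^\nu=Tr$, and $\delta\gg r$ only if $s>\frac32$.
If $s\leq\frac32$, then a steep normal slope can be produced arbitrarily close to $\Gamma$, and the cost becomes local.

\subsection{Proof of Theorem~\ref{thm:main} for \texorpdfstring{$s\geq\frac32$}{s at least 3/2}}

The proof uses five lemmas, which are stated and proved in Section~\ref{subsec:lemmas} and do not depend on the theorem.
We first fix notation for all three cases.
Put $\Lambda\defeq\log(1/r)$ and
\[
\delta\defeq r\ \text{ in case \ref{case:rough}},\qquad\delta\defeq r\sqrt\Lambda\ \text{ in case \ref{case:critical}},\qquad\delta\defeq r^{2/(2s-1)}\ \text{ in case \ref{case:smooth}}.
\]
Then $N(r)=\delta^{1-d}$, and $\rho\defeq\lim r/\delta$ is $1$ in case \ref{case:rough} and $0$ otherwise.
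By Lemma~\ref{lem:cone}, we must show that
\[
\cE(r)\defeq-\delta^{d-1}\log\bP[u\in K_r]\to J(A).
\]
For $L,M\geq1$, $a>0$, and a continuous $f>0$ on $[0,M]^{d-1}\times[1,M]$, define
\begin{align*}
\lambda_{L,M}(a)&\defeq-M^{1-d}\log\bP\bigl[\abs{Z_L(x,0)}\leq a\text{ for }x\in[0,M]^{d-1}\bigr],\\
Q(f)&\defeq\bP\bigl[\pm Z_L(x,\pm\rho t)\geq-f(x,t)\text{ for }x\in[0,M]^{d-1},\ 1\leq t\leq M\bigr],\\
F_{L,M}(f)&\defeq-(M+2L)^{1-d}\log Q(f).
\end{align*}
Both $\lambda_{L,M}$ and $F_{L,M}$ are finite and non-increasing, and they are convex by \ref{G:lc}.
For a non-empty open $U\subseteq\Gamma$, the mean jump of $w\in C(D)$ across $U$ is
\[
\Delta_Uw(t)\defeq\frac{1}{2\delta^\nu\abs{U}}\int_U\abs{w(x_{rt})-w(x_{-rt})}\,\rd x .
\]
Finally, fix $\chi\in C_c^\infty(\bR^d)$ equal to $1$ near $D$.
For an even integrable $\Psi\geq0$ supported in $[-2\eta,2\eta]$, put
\begin{equation}
\label{eq:hPsi}
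h_\Psi\defeq\chi\int_0^b\Psi(t)\,\rd t,\qquad\text{so that}\qquad\nabla h_\Psi=\Psi(b)\nabla b-\tfrac12\norm{\Psi}_{L^1}\nabla\chi .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{case:critical} and \ref{case:smooth}]
In case \ref{case:smooth}, $\delta^\nu=r^{2\nu/(2s-1)}$ and the exponent is less than $\min\{\nu,1\}$.
We may thus choose $\beta$ in \eqref{eq:osc} so that $\delta^\nu r^{-\beta}$ is a negative power of $r$.
In case \ref{case:critical}, $\beta=\frac12$ and $\delta^\nu r^{-\beta}=\Lambda^{1/4}$.
In both cases,
\begin{equation}
\label{eq:separation}
\delta^\nu r^{-\beta}\to\infty\qquad\text{and}\qquad r^{1-d}\exp(-c\delta^{2\nu}r^{-2\beta})=o(\delta^{1-d})\quad\text{for all $c>0$.}
\end{equation}

\paragraph{Step 1: Place a shifted symmetric set inside the cone.}
Let $a\in C(\Gamma)$ be positive, and let $\eps>0$, $\alpha\in[\beta,1]$ and $\eta'\in(0,\eta]$.
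Suppose that, for small $r$, we have $h=h_r\in H$ with
\begin{equation}
\label{eq:barrier}
\begin{gathered}
\pm h(x_{\pm rt})\geq(1+\eps)\delta^\nu a(x)t^\alpha\quad\text{for }x\in\Gamma,\ 1\leq t\leq\eta'/r,\\
\sgn(b)\,h\geq1\quad\text{on }D\cap\{\abs{b}\geq\eta'\}.
\end{gathered}
\end{equation}
Then $K_r$ contains $h+(W_1\cap W_2\cap W_3)$, where $W_1\defeq\{\abs{w}\leq\delta^\nu a\text{ on }\Gamma\}$, $W_2\defeq\{\norm{w}_\infty\leq1\}$, and
\[
W_3\defeq\{\abs{w(x_{\pm rt})-w(x)}\leq\eps\delta^\nu(\min a)t^\alpha\text{ for }x\in\Gamma,\ 1\leq t\leq\eta/r\}.
\]
The probability of $W_2$ is a positive constant.
By \eqref{eq:osc}, Lemma~\ref{lem:normal} applies to $W_3$ with $R=c\delta^\nu r^{-\beta}$, so $\log\bP[u\in W_3]=o(\delta^{1-d})$ by \eqref{eq:separation}.
Applying \ref{G:shift}, \ref{G:gci}, and Lemma~\ref{lem:smallball}\ref{sb:b} for $W_1$, we obtain
\begin{equation}
\label{eq:limsup}
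\limsup_{r\to0}\cE(r)\leq\limsup_{r\to0}\tfrac12\delta^{d-1}\norm{h}_H^2+\kappa\int_\Gamma a^{-p}.
\end{equation}

\paragraph{Step 2: In case \ref{case:smooth}, show that $\limsup\cE(r)\leq J(A)$.}
We first regularise an admissible $v$.
The function $\zeta(t)v(x_t)$ lies in $H^s(\Gamma\times\bR)$.
Apply to it the heat semigroup of $\Gamma$, for time $\tau$ and in the variable $x$ only, and add back $(1-\zeta(b))v$.
The result $v_\tau$ is admissible, because the semigroup preserves signs, and $v_\tau\to v$ in $H$ as $\tau\to0$.
The smoothed part lies in $H^s(\bR;H^j(\Gamma))$ for every $j$, so $v_\tau$ is $C^1$ near $\Gamma$.
For $\eps'>0$,
\[
\lim_{\tau\to0}\int_\Gamma(\partial_{\nn}v_\tau+\eps')^{-p}=\int_\Gamma(\partial_{\nn}v+\eps')^{-p}\leq\int_\Gamma(\partial_{\nn}v)^{-p}.
\]
Passing to $v_\tau+\eps'v_0$, with $v_0$ from Remark~\ref{rem:trace}, we may therefore restrict \eqref{eq:J} to functions $v$ that are $C^1$ near $\Gamma$, have $\partial_{\nn}v>0$, and do not vanish on $D\setminus\Gamma$.

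For such $v$, take $a\defeq\partial_{\nn}v$ and $h\defeq(1+2\eps)\delta^\nu r^{-1}v$.
Since $\delta^\nu r^{-1}=\delta^{(1-d)/2}\to\infty$, condition \eqref{eq:barrier} holds with $\alpha=1$ and $\eta'$ small.
Also $\delta^{d-1}\norm{h}_H^2=(1+2\eps)^2\norm{v}_H^2$.
Now let $\eps\to0$ in \eqref{eq:limsup} and minimise over $v$.

\paragraph{Step 3: In case \ref{case:critical}, show that $\limsup\cE(r)\leq\frac\pi2\abs{\Gamma}$.}
Let $\Lambda'\defeq\log(\eta/r)$ and $\Psi(t)\defeq\log_+(\eta/\max\{\abs{t},r\})$.
For $1\leq t\leq\eta/r$ and $z\defeq\log t$,
\[
\frac{1}{rt\Lambda'}\int_0^{rt}\Psi=1-\frac{z-1+e^{-z}}{\Lambda'}\geq e^{-z/4}.
\]
The inequality holds for small $r$ because it holds at $z=0$ and $z=\Lambda'$, its left side is concave in $z$, and its right side is convex.
So, for a constant $a>0$, the function $h\defeq(1+\eps)a\delta^{1/2}(r\Lambda')^{-1}h_\Psi$ satisfies \eqref{eq:barrier} with $\alpha=\frac34$ and $\eta'=\eta$.

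We need its norm with the sharp constant.
Recall that $\norm{f}_{\dot H^{1/2}(\bR^n)}^2=c_n\iint\abs{f(y)-f(y')}^2\abs{y-y'}^{-n-1}$, with $c_1=\frac{1}{2\pi}$ and $c_2=\frac{1}{4\pi}$.
The norm $\norm{\Psi}_{L^2}$ is bounded in $r$, the field $\nabla b$ is smooth and of unit length on the tube, and $\jb{\xi}^3\leq\abs{\xi}^3+C\jb{\xi}^2$.
Hence \eqref{eq:hPsi} gives
\[
\norm{h_\Psi}_{H^{3/2}}\leq\norm{\Psi\circ b}_{\dot H^{1/2}(\bR^2)}+O(1).
\]
In the double integral for $\Psi\circ b$, pairs with $\abs{y-y'}\geq\eta$ contribute $O(1)$.
The remaining pairs that contribute lie in $\{\abs{b}<2\eta\}$.
There, passing to arc length and normal distance changes areas and distances by factors $1+O(\eta)$.
Since $\int_\bR(x^2+t^2)^{-3/2}\,\rd x=2t^{-2}$,
\[
\norm{\Psi\circ b}_{\dot H^{1/2}(\bR^2)}^2\leq(1+C\eta)\abs{\Gamma}\,\norm{\Psi}_{\dot H^{1/2}(\bR)}^2+O(1),
\]
with $C$ independent of small $\eta$.
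By Dirichlet's principle, $\norm{\Psi}_{\dot H^{1/2}(\bR)}^2$ is at most the Dirichlet integral of the radial extension of $\Psi$ to a half-plane, which is $\pi\Lambda'$.
Thus $\norm{h_\Psi}_H^2\leq\frac12(1+C\eta+o(1))\abs{\Gamma}\Lambda'$.
As $\delta^2=r^2\Lambda$, letting $\eps,\eta\to0$ in \eqref{eq:limsup} gives
\[
\limsup_{r\to0}\cE(r)\leq\abs{\Gamma}\left(\frac{a^2}{4}+\frac{\kappa}{a^2}\right).
\]
By Lemma~\ref{lem:smallball}\ref{sb:c}, $\kappa=\pi^2/4$.
The choice $a^2=\pi$ gives the claim.

\paragraph{Step 4: Separate the cost of the conditional mean from that of the fluctuations.}
Let $m_r\defeq\bE[u\mid u\in K_r]\in K_r$.
Fix $L$, $M$, $\eps$, and finitely many disjoint non-empty open sets $U_i\subseteq\Gamma$.
Apply Lemma~\ref{lem:barycentre} to $G=(X,Y)\defeq(X_{L\delta},Y_{L\delta})$, the convex event $\{X+Y\in K_r\}$, and the seminorm $q(G)\defeq\Delta_\Gamma Y(1)$.
The two components of the conditional mean $m$ add up to $m_r$, so $\norm{m_r}_H\leq\norm{m}_G$.
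By Steps 2 and 3, $\norm{m}_G^2=O(\delta^{1-d})$.
By \eqref{eq:osc}, $\bE q(G)\leq\bE\Delta_\Gamma u(1)\leq Cr^\beta\delta^{-\nu}\to0$.
Conditioning on $Y$ in \eqref{eq:barycentre} gives
\[
\bP[u\in K_r]\leq\exp\bigl(-\tfrac12\norm{m_r}_H^2+o(\delta^{1-d})\bigr)\sup_{\Delta_\Gamma y(1)\leq2\bE q(G)}\bP[X+y+m_r\in K_r].
\]
Since $\rho=0$, we have $F_{L,M}(f)\geq(\frac{M}{M+2L})^{d-1}\lambda_{L,M}(f(1))$ whenever $f$ depends on $t$ alone.
Lemma~\ref{lem:box} now yields
\[
\cE(r)\geq\tfrac12\delta^{d-1}\norm{m_r}_H^2+\Bigl(\frac{M}{M+2L}\Bigr)^{d-1}\sum_i\abs{U_i}\,\lambda_{L,M}\bigl((1+\eps)\Delta_{U_i}m_r(1)+2\eps\bigr)-o(1).
\]
The function $m_r$ does not depend on $L$, $M$ or $\eps$.
Take any sequence of radii along which $\Delta_{U_i}m_r(1)\to a_i<\infty$ for each $i$.
Let $r\to0$ along it, then $M\to\infty$, $L\to\infty$ and $\eps\to0$.
By Lemma~\ref{lem:smallball}\ref{sb:a}, along that sequence,
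\begin{equation}
\label{eq:liminf}
\liminf\cE(r)\geq\liminf\tfrac12\delta^{d-1}\norm{m_r}_H^2+\kappa\sum_i\abs{U_i}\,a_i^{-p}.
\end{equation}
Write $T_rw(x)\defeq(w(x_r)-w(x_{-r}))/(2r)$.
As $m_r\in K_r$, we have $T_rm_r\geq0$, so $\Delta_Um_r(1)$ is the average over $U$ of $r\delta^{-\nu}T_rm_r$.

\paragraph{Step 5: In case \ref{case:smooth}, show that $\liminf\cE(r)\geq J(A)$.}
The functions $r\delta^{-\nu}m_r=\delta^{(d-1)/2}m_r$ are bounded in $H$.
Choose a sequence of radii that realises $\liminf\cE(r)$ and along which they converge weakly to some $v$.
Weak convergence in $H$ implies pointwise convergence, so $v$ is admissible.
By \eqref{eq:trace}, $T_r\to\partial_{\nn}$ in the norm of operators from $H$ to $L^2(\Gamma)$.
Hence \eqref{eq:liminf} holds with $a_i$ the average of $\partial_{\nn}v$ over $U_i$, and its first term on the right is at least $\frac12\norm{v}_H^2$.
Let the $U_i$ partition $\Gamma$ up to a null set, with diameters tending to zero.
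The step functions with values $a_i$ converge to $\partial_{\nn}v$ in $L^1(\Gamma)$, and Fatou's lemma gives the claim.

\paragraph{Step 6: In case \ref{case:critical}, show that $\liminf\cE(r)\geq\frac\pi2\abs{\Gamma}$.}
The Hessian of $k(z)=e^{-\abs{z}}$ has operator norm at most $1/\abs{z}$.
So the covariance of $T_ru(x)$ and $T_ru(y)$ is at most $(\abs{x-y}-2r)^{-1}$ when $\abs{x-y}>4r$.
It is always at most $\Var T_ru(x)\leq1/r$.
Integrating, $\Var\int_\Gamma T_ru\leq(2\Lambda+O(1))\abs{\Gamma}$, and therefore
\[
\Bigl(\int_\Gamma T_rm_r\Bigr)^2\leq(2\Lambda+O(1))\abs{\Gamma}\,\norm{m_r}_H^2 .
\]
Since $\delta^2=r^2\Lambda$, this reads $\frac12\delta\norm{m_r}_H^2\geq(\frac14-o(1))\abs{\Gamma}(\Delta_\Gamma m_r(1))^2$.
In particular, $\Delta_\Gamma m_r(1)$ is bounded, and we may assume that it converges to some $a$ along a sequence realising $\liminf\cE(r)$.
Then \eqref{eq:liminf}, with the single set $\Gamma$, gives
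\[
\liminf_{r\to0}\cE(r)\geq\abs{\Gamma}\left(\frac{a^2}{4}+\frac{\kappa}{a^2}\right)\geq\sqrt\kappa\,\abs{\Gamma}=\frac\pi2\abs{\Gamma}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} for \texorpdfstring{$s<\frac32$}{s less than 3/2}}

Here the mean and the fluctuations live on the same scale, and we work with non-symmetric events to which \ref{G:gci} does not apply.

\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{case:rough}]
We have $d=2$, $s=1+\nu$, $\delta=r$ and $\rho=1$.
Put $\alpha\defeq(1+\nu)/2$, so that $\nu<\frac12<\alpha<\nu+\frac12$.

\paragraph{Step 1: Define the constant $\sigma$.}
Let $\cG_\eps$ be the set of odd, non-decreasing, locally absolutely continuous $g\colon\bR\to\bR$ with $g'\in H^\nu(\bR)$ and $\norm{g'}_{\dot H^\nu}\leq\eps$.
Set
\[
\sigma_{L,M}(\eps)\defeq\inf_{g\in\cG_\eps}F_{L,M}(g(t)+\eps t^\alpha),\qquad\sigma_L(\eps)\defeq\liminf_{M\to\infty}\sigma_{L,M}(\eps),\qquad\sigma\defeq\sup_{0<\eps<1}\liminf_{L\to\infty}\sigma_L(\eps).
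\]
None of these depends on $A$ or $D$.
Applying \ref{G:gci} to unit squares, and then \ref{G:conc}, gives
\[
Q(\eps t^\alpha)\geq\prod_{j\geq1}\bP\bigl[\abs{Z_L}\leq\eps j^\alpha\text{ on }[0,1]^2\bigr]^{2\lceil M\rceil}\geq e^{-C_{L,\eps}M}.
\]
Hence $\sigma_L(\eps)<\infty$.

\paragraph{Step 2: Impose approximate sign constraints on the finite-range field.}
Fix $L$ and $\eps$, and write $X\defeq X_{Lr}$.
There are arbitrarily large $M$ for which some $g\in\cG_\eps$ has $F_{L,M}(g+\eps t^\alpha)\leq\sigma_L(\eps)+\eps$.
For such $M$ and $g$, put $P_0\defeq\frac12Q(g+\eps t^\alpha)\geq e^{-C_{L,\eps}M}$ and
\[
W\defeq\{w\mid\pm w(x_{\pm rt})\geq-r^\nu(g(t)+3\eps t^\alpha)\text{ for }x\in\Gamma,\ 1\leq t\leq\eta/r\}.
\]
We claim that, if $M$ is large enough, then for all small $r$
\begin{equation}
\label{eq:glued}
\bP[X\in W]\geq(P_0/2)^{\abs{\Gamma}/(Mr)}.
\end{equation}

Divide each component of $\Gamma$ into consecutive arcs $I_i$ of equal length, between $Mr$ and $(M+2L)r$.
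Divide each arc into an open \emph{gap} of length $2Lr$ followed by a closed \emph{core}.
Consider the convex events
\begin{align*}
E_i&\defeq\{\pm X(x_{\pm rt})\geq-r^\nu(g(t)+2\eps t^\alpha)\text{ for $x$ in the core of $I_i$},\ 1\leq t\leq M\},\\
E_i'&\defeq\{\abs{X(x_{\pm rt})}\leq\eps r^\nu\max\{M,t\}^\alpha\text{ for }x\in I_i,\ 0\leq t\leq\eta/r\}.
\end{align*}
For small $r$, the $E_i$ are independent because of the gaps, and $\bP[E_i]\geq P_0$ by \ref{coupling}.
Covering the strip over $I_i$ by discs of radius $r$ and using \ref{G:conc}, we see that $E_i'$ fails with probability at most
\[
CM\sum_{j\geq0}\exp(-c_{L,\eps}\max\{M,j\}^{2\alpha}).
\]
As $2\alpha>1$, this is at most $P_0^3/32$ for large $M$.

Read indices cyclically on each component.
The family $(E_i',E_{i-1},E_i,E_{i+1})$ is independent of the family formed by all the other $E_j$ and by the $E_j'$ with $j\notin\{i-2,\dots,i+2\}$.
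So, conditionally on $\bigcap_jE_j$, the event $E_i'$ fails with probability at most $2^{-5}$, and it is independent of the family of all other $E_j'$ with four exceptions.
The Lov\'asz local lemma, with all weights $\frac12$ \citep[Lemma~5.1.1]{AlonSpencer}, states that $n$ such events hold simultaneously with probability at least $2^{-n}$.
Thus $\bigcap_i(E_i\cap E_i')$ has probability at least the right side of \eqref{eq:glued}.

It remains to close the gaps.
Let $n\defeq\lfloor M/(2L)\rfloor$, so that $n\geq M^\alpha$ for large $M$.
For $j=1,\dots,n$, slide all arcs along $\Gamma$ by $2Lrj$, and let $W_j\subseteq C(D)$ be the set that describes the resulting event $\bigcap_i(E_i\cap E_i')$.
We check that $\frac1n(W_1+\dots+W_n)\subseteq W$.
For $t\geq M$, every element of every $W_j$ obeys the inequality defining $W$, since $g(t)\geq0$.
For $t\leq M$, a given $x$ lies in a gap for at most one $j$, and that summand changes the average by at most $\eps r^\nu M^\alpha/n\leq\eps r^\nu$.
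This proves the inclusion, and \eqref{eq:glued} follows from log-concavity.

\paragraph{Step 3: Show that $\limsup\cE(r)\leq\sigma\abs{\Gamma}$.}
Let $y_r\defeq\eps r^\nu(\eta/r)^\alpha$, which tends to infinity.
By \ref{G:conc}, $\bP[\norm{X}_\infty>y_r]\leq Cr^{-2}\exp(-c_{L,\eps}r^{-2\alpha})$, and this is negligible compared with \eqref{eq:glued}.

For $Y\defeq Y_{Lr}$ and $t\geq1$, \eqref{eq:osc} gives $\bE\osc_{3rt}Y\leq CL^{\nu-\alpha}r^\nu t^\alpha$.
Consider the three conditions
\[
\abs{Y}\leq\eps r^\nu\text{ on }\Gamma,\qquad\abs{Y(x_{\pm rt})-Y(x)}\leq\eps r^\nu t^\alpha\ \ (x\in\Gamma,\ 1\leq t\leq\eta/r),\qquad\norm{Y}_\infty\leq y_r .
\]
By Lemmas~\ref{lem:long} and~\ref{lem:normal} and \ref{G:gci}, for large $L$ and small $r$ they hold together with probability at least $\exp(-e_{L,\eps}/r)$, where $e_{L,\eps}\to0$ as $L\to\infty$.
If they hold, and $X\in W$, and $\norm{X}_\infty\leq y_r$, then $u$ belongs to
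\[
W'\defeq\{w\mid\norm{w}_\infty\leq2y_r,\ \pm w(x_{\pm rt})\geq-r^\nu(g(t)+5\eps t^\alpha)\text{ for }x\in\Gamma,\ 1\leq t\leq\eta/r\}.
\]

We now shift $W'$ into the cone.
Let $f(t)\defeq g'(t)+10\eps\jb{t}^{\alpha-1}$ and $\Psi(\tau)\defeq r^{\nu-1}\zeta(\tau)f(\tau/r)$.
Since $\int_0^t\jb{\tau}^{\alpha-1}\,\rd\tau\geq\frac12t^\alpha$ for $t\geq1$, we have $W'+h_\Psi\subseteq K_r$.
The part of $\jb{t}^{\alpha-1}$ localised smoothly to $\abs{t}\approx2^j$ has $\dot H^\nu$ norm $O(2^{j(\alpha-\nu-1/2)})$.
This is summable, so $\norm{f}_{\dot H^\nu}\leq C\eps$.
As $\nu<\frac12$, the space $\dot H^\nu(\bR)$ embeds in $L^{2/(1-2\nu)}$, and multiplication by $\zeta$ maps it boundedly into $H^\nu(\bR)$.
By \eqref{eq:hPsi} and scaling,
\[
\norm{h_\Psi}_H\leq C\norm{\Psi}_{H^\nu(\bR)}\leq Cr^{\nu-1}r^{1/2-\nu}\norm{f}_{\dot H^\nu}\leq C\eps r^{-1/2},
\]
with $C$ independent of $L$, $M$, $g$ and $\eps$.
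Apply the second inequality in \ref{G:shift}, let $r\to0$, and then let $M\to\infty$.
We obtain
\begin{equation}
\label{eq:rough_limsup}
\limsup_{r\to0}\sqrt{\cE(r)}\leq\sqrt{\abs{\Gamma}(\sigma_L(\eps)+\eps)+e_{L,\eps}}+C\eps .
\end{equation}
Taking the lower limit as $L\to\infty$, and then letting $\eps\to0$, proves the claim.
Used with one fixed pair $(L,\eps)$, \eqref{eq:rough_limsup} also shows that $\cE(r)$ is bounded for small $r$.

\paragraph{Step 4: Show that $\liminf\cE(r)\geq\sigma\abs{\Gamma}$.}
Let $\sigma'<\sigma$, and fix $\eps\in(0,1)$ such that $\sigma_L(\eps)>\sigma'$ for all large $L$.
In this step $C$ is independent of the parameters that we now choose.
Let $\gamma>0$ be small and let $n\geq\gamma^{-2}$ be an integer.
Choose $L_1,M_1,L_2,M_2,\dots,L_{n+1}$ in that order, with the $L_j$ increasing, so that
\[
L_1^{\nu-\alpha}\leq\gamma,\qquad\sigma_{L_j,M_j}(\eps)>\sigma',\qquad M_jL_{j+1}^{\nu-1/2}\leq\gamma\qquad(1\leq j\leq n).
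\]
Put $L_0\defeq0$ and $L_{n+2}\defeq\infty$.
Write $u=V_0+\dots+V_{n+1}$, with independent $V_j$ of spectral density $S_{L_jr,L_{j+1}r}$.
Apply Lemma~\ref{lem:barycentre} to $G\defeq(V_j)_j$ and the event $\{u\in K_r\}$.
The conditional mean $(m_j)_j$ satisfies $\sum_j\norm{m_j}_{V_j}^2\leq C/r$.
Hence some $j=j(r)\in\{1,\dots,n\}$ has
\[
\norm{m_j}_H\leq\norm{m_j}_{V_j}\leq C\gamma r^{-1/2}.
\]
Write $L\defeq L_j$, $M\defeq M_j$, $L'\defeq L_{j+1}$, $X\defeq\sum_{i<j}V_i$, $Y\defeq\sum_{i\geq j}V_i$ and $m'\defeq\sum_{i>j}m_i$.
The Cameron--Martin norm of $m'$ for $Y_{L'r}$ is at most $Cr^{-1/2}$.
Since $\jb{\xi}^4S_{\ell,\infty}(\xi)\leq C\ell^{2\nu-2}$, it follows that
\[
\norm{m'}_H\leq Cr^{-1/2},\qquad\norm{m'}_{H^2}\leq C(L'r)^{\nu-1}r^{-1/2}.
\]

For $w\in H$, put $\tilde w(x,\tau)\defeq\zeta(\tau)w(x_\tau)$, and let $g_w$ be the odd function with
\[
g_w'(t)=\frac{r^{1-\nu}}{2\abs{\Gamma}}\int_\Gamma\bigl(\abs{\partial_\tau\tilde w(x,rt)}+\abs{\partial_\tau\tilde w(x,-rt)}\bigr)\,\rd x .
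\]
Then $\Delta_\Gamma w\leq g_w$ on $[1,M]$ for small $r$.
Taking absolute values does not increase the $\dot H^\theta(\bR)$ norm if $0<\theta\leq1$.
Minkowski's inequality and scaling therefore give
\[
\norm{g_w'}_{\dot H^\theta}\leq Cr^{1/2+\theta-\nu}\norm{w}_{H^{1+\theta}}\qquad\text{for }\theta\in\{\nu,1\}.
\]
Thus $\norm{g_{m_j}'}_{\dot H^\nu}\leq C\gamma$.
For $m'$, we split the Fourier integral at $\abs{\xi}=1/L'$ and use $\nu<\frac12$ to get
\[
\norm{g_{m'}'}_\infty\leq C(L')^{\nu-1/2}\norm{g_{m'}'}_{\dot H^\nu}+C(L')^{1/2}\norm{g_{m'}'}_{\dot H^1}\leq C(L')^{\nu-1/2}.
\]
Hence $g_{m'}\leq C\gamma$ on $[1,M]$.

To control the fluctuations of $Y$, use the seminorm $q(G)\defeq\sup_{1\leq t\leq M}t^{-\alpha}\Delta_\Gamma Y(t)$.
By \eqref{eq:osc},
\[
\bE q(G)\leq C\sum_{i\geq0}2^{-i\alpha}\min\{2^{i\nu},2^iL^{\nu-1}\}\leq CL^{\nu-\alpha}\leq C\gamma .
\]
The conditional mean of $Y$ is $m_j+m'$.
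So, by Lemma~\ref{lem:barycentre}, with conditional probability at least $\frac12$ given $u\in K_r$, we have $\Delta_\Gamma Y(t)\leq g_{m_j}(t)+C\gamma t^\alpha$ on $[1,M]$.
If $\gamma$ was chosen small enough in terms of $\eps$, then $2g_{m_j}\in\cG_\eps$ and this bound implies
\begin{equation}
\label{eq:good}
(1+\tfrac\eps2)\Delta_\Gamma Y(t)+\tfrac\eps2\leq2g_{m_j}(t)+\eps t^\alpha\qquad\text{for }1\leq t\leq M.
\end{equation}
Conditioning on $Y$ and applying Lemma~\ref{lem:box}, with $\eps/2$ in place of $\eps$, we find
\[
\bP[u\in K_r]\leq2\,\bP[X+Y\in K_r\text{ and \eqref{eq:good} holds}]\leq2\exp\bigl(-(\sigma'\abs{\Gamma}-o(1))/r\bigr).
\]
The error term is uniform because $j$ takes only finitely many values.
Letting $\sigma'\uparrow\sigma$ proves the claim.

\paragraph{Step 5: Show that $0<\sigma<\infty$.}
We have shown that $\cE(r)\to\sigma\abs{\Gamma}$ and that $\cE$ is bounded, so $\sigma<\infty$.
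The functional $\Theta(w)\defeq\int_\Gamma\max\{w(x_{-r})-w(x_r),0\}\,\rd x$ vanishes on $K_r$.
Since $1-k(x)\geq c\abs{x}^{2\nu}$ near $0$, we have $\bE\Theta(u)\geq cr^\nu$.
The embedding of $H^{1+\nu}(\bR;L^2(\Gamma))$ in $C^{0,\nu+1/2}(\bR;L^2(\Gamma))$ gives $\abs{\Theta(w+h)-\Theta(w)}\leq Cr^{\nu+1/2}\norm{h}_H$.
By \ref{G:conc}, $\bP[u\in K_r]\leq e^{-c/r}$, and so $\sigma>0$.
\end{proof}

\subsection{Technical lemmas}
\label{subsec:lemmas}

The first lemma extracts the Cameron--Martin cost of the conditional mean from the probability of a convex event.

\begin{lemma}
\label{lem:barycentre}
Let $G$, $K$, $m$ and $q$ be as in \ref{G:harge}, and let $W\defeq\{q\leq2\bE q(G)\}$.
Then $\norm{m}_G^2\leq-2\log\bP[G\in K]$, $\bP[G-m\in W\mid G\in K]\geq\frac12$, and
\begin{equation}
\label{eq:barycentre}
\bP[G\in K]\leq4\exp\bigl(-\tfrac12\norm{m}_G^2+2\norm{m}_G\bigr)\,\bP[G+m\in K,\ G\in W].
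\end{equation}
\end{lemma}

\begin{proof}
For a continuous linear functional $f$, Jensen's inequality gives $e^{f(m)}\leq e^{\Var f(G)/2}/\bP[G\in K]$.
Optimising over $f$ proves the first claim.
The second follows from \ref{G:harge} and Markov's inequality.

Let $m^*$ be the measurable linear functional associated with $m$.
Approximating it in $L^2$ by continuous functionals and using \ref{G:harge}, we see that, given $G\in K$, the variable $m^*(G)$ has mean $\norm{m}_G^2$ and variance at most $\norm{m}_G^2$.
By Chebyshev's inequality and the Cameron--Martin formula,
\begin{align*}
\tfrac14\bP[G\in K]&\leq\bP\bigl[G\in K,\ G-m\in W,\ m^*(G)\geq\norm{m}_G^2-2\norm{m}_G\bigr]\\
&=\bE\bigl[e^{-m^*(G)-\norm{m}_G^2/2};\ G+m\in K,\ G\in W,\ m^*(G)\geq-2\norm{m}_G\bigr].
\end{align*}
This implies \eqref{eq:barycentre}.
\end{proof}

The next two lemmas identify constraints of negligible cost.

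\begin{lemma}
\label{lem:normal}
Let $V$ be a continuous stationary centred Gaussian field, and let $a,\alpha>0$.
Suppose that $\bE\osc_{3rt}V\leq at^\alpha/R$ for $1\leq t\leq\eta/r$, where $R$ exceeds a universal constant.
Then, with constants depending only on $\Gamma$,
\[
\bP\bigl[\abs{V(x_{\pm rt})-V(x)}\leq at^\alpha\text{ for }x\in\Gamma,\ 1\leq t\leq\eta/r\bigr]\geq\exp\bigl(-Cr^{1-d}e^{-cR^2}\bigr).
\]
\end{lemma}

\begin{proof}
For each $j\geq0$ with $2^jr\leq\eta$, cover $\Gamma$ by $C(2^jr)^{1-d}$ balls of radius $2^jr$.
It suffices that, for each centre $y$, we have $\abs{V-V(y)}\leq\frac12a2^{j\alpha}$ within distance $3\cdot2^jr$ of $y$.
By \ref{G:conc}, each such condition fails with probability at most $Ce^{-cR^2}\leq\frac12$.
Now apply \ref{G:gci} and sum over $j$.
\end{proof}

\begin{lemma}
\label{lem:long}
Let $\Sigma$ be $\Gamma$ or $[0,1]^{d-1}\times\{0\}$.
For $\eps>0$, $L\geq1$ and $0<\delta<1/L$,
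\[
-\delta^{d-1}\log\bP[\abs{Y_{L\delta}}\leq\eps\delta^\nu\text{ on }\Sigma]\leq C_\eps L^{-(d-1)/2}.
\]
\end{lemma}

\begin{proof}
Let $\ell_j\defeq2^jL\delta$, and let $n$ be the first index with $\ell_n\geq1$.
Write $Y_{L\delta}=V_0+\dots+V_n$, with independent terms of spectral densities $S_{\ell_j,\ell_{j+1}}$ for $j<n$ and $S_{\ell_n,\infty}$ for $j=n$.
The spectral densities of the fields $\tilde V_j\defeq\ell_j^{-\nu}V_j(\ell_j\,\cdot)$ are bounded by $C_l\jb{\xi}^{-l}$ for every $l$, uniformly in $j$, $L$ and $\delta$.

Multiply $\tilde V_j$ by a smooth cut-off equal to $1$ on the unit ball, and expand the product in a real Fourier series on a cube.
The coefficients of index $i\in\bZ^d$ are Gaussian with standard deviation at most $C_l\jb{i}^{-l}$ for every $l$.
If each is at most $cy\jb{i}^{-d-1}$ in modulus, then $\abs{\tilde V_j}\leq y$ on the unit ball.
A standard normal variable $\xi_0$ satisfies $-\log\bP[\abs{\xi_0}\leq y]\leq C_\theta y^{-\theta}$ for all $y,\theta>0$.
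Taking $l$ large and using \ref{G:gci}, we obtain
\[
-\log\bP[\abs{\tilde V_j}\leq y\text{ on the unit ball}]\leq C_\theta y^{-\theta}\qquad\text{for all }y,\theta>0.
\]
Cover $\Sigma$ by $C\ell_j^{1-d}$ balls of radius $\ell_j$, and require $\abs{V_j}\leq2^{-j-1}\eps\delta^\nu$ on each.
By \ref{G:gci}, the quantity in the lemma is at most
\[
C_\theta\sum_{j\geq0}(2^jL)^{1-d}\bigl(\eps^{-1}2^{j+1}(2^jL)^\nu\bigr)^\theta .
\]
The choice $\theta=(d-1)/(2+2\nu)$ finishes the proof.
\end{proof}

To localise on $\Gamma$, we use \emph{$\gamma$-patches}.
These are maps $\psi\colon\Omega\to\Gamma$, with $\Omega\subset\bR^{d-1}$ a closed cube, that up to an isometry of $\bR^d$ parametrise the graph of a function with gradient at most $\gamma$ in norm.
Their Jacobians lie in $[1,\sqrt{1+\gamma^2}]$.
By Vitali's covering theorem, for small $\gamma$ each open $U\subseteq\Gamma$ contains finitely many disjoint $\gamma$-patches whose cubes have total volume at least $(1-\gamma)\abs{U}$.

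\begin{lemma}[Small deviations along a hypersurface]
\label{lem:smallball}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item\label{sb:a}
The limit \eqref{eq:kappa} exists in $(0,\infty)$.
For $a>0$, the limit $\lambda_L(a)\defeq\lim_{M\to\infty}\lambda_{L,M}(a)$ exists, and it increases to $\kappa a^{-p}$ as $L\to\infty$.
\item\label{sb:b}
For positive $a\in C(\Gamma)$, $\limsup_{\delta\to0}-\delta^{d-1}\log\bP[\abs{u}\leq\delta^\nu a\text{ on }\Gamma]\leq\kappa\int_\Gamma a^{-p}$.
\item\label{sb:c}
If $d=2$ and $\nu=\frac12$, then $\kappa=\pi^2/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \ref{G:gci}, $\lambda_{L,M'}\leq(\lceil M'/M\rceil M/M')^{d-1}\lambda_{L,M}$, so $\lambda_L$ exists and is finite.
It increases with $L$ by Anderson's inequality.
It is positive because the values of $Z_L$ on $2L\bZ^d$ are independent.
Since $Z_{cL}(c\,\cdot)$ has the law of $c^\nu Z_L$, we have $\lambda_{cL}(c^\nu a)=c^{1-d}\lambda_L(a)$.
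Hence $\lambda_L(a)\uparrow\kappa'a^{-p}$ for some $\kappa'\in(0,\infty]$.

Let $\Sigma$ be as in Lemma~\ref{lem:long}, let $a\in C(\Sigma)$, and let $0<3\eps<\min a$.
We claim that
\begin{equation}
\label{eq:weighted}
\limsup_{\delta\to0}-\delta^{d-1}\log\bP[\abs{u}\leq\delta^\nu a\text{ on }\Sigma]\leq\int_\Sigma\lambda_L(a-3\eps)+C_\eps L^{-(d-1)/2}.
\end{equation}
By Lemma~\ref{lem:long} and independence, it suffices to bound from below the probability that $\abs{X_{L\delta}}\leq\delta^\nu(a-\eps)$ on $\Sigma$.
Fix $M$ and a small $\gamma'>0$.
Choose disjoint $\gamma$-patches in $\Sigma$ as above, and pack their cubes with grids of cells of side $M\delta$.
For small $\delta$, the part of $\Sigma$ outside the images of the cells is covered by $C\gamma\delta^{1-d}$ balls of radius $\delta$.
On each such ball, $\abs{X_{L\delta}}\leq\eps\delta^\nu$ with probability at least $c_{L,\eps}>0$.
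On the image of a cell containing a point $y$, the required bound holds with probability at least
\[
\exp\bigl(-M^{d-1}\lambda_{L,M}(a(y)-3\eps)\bigr)-\gamma',
\]
by \ref{coupling}, once $\gamma$ and $\delta$ are small.
Multiply these probabilities using \ref{G:gci}, and let $\delta$, $\gamma$ and $\gamma'$ tend to zero in that order.
This gives \eqref{eq:weighted} with $\lambda_{L,M}$ in place of $\lambda_L$, and we let $M\to\infty$ by dominated convergence.

Conversely, the flat cube contains $\lfloor1/((M+2L)\delta)\rfloor^{d-1}$ cells of side $M\delta$ on which $X_{L\delta}$ is independent.
Anderson's inequality and convergence in law give
\[
\liminf_{\delta\to0}-\delta^{d-1}\log\bP\bigl[\abs{u}\leq\delta^\nu\text{ on }[0,1]^{d-1}\times\{0\}\bigr]\geq\Bigl(\frac{M}{M+2L}\Bigr)^{d-1}\lambda_{L,M}(1).
\]
So this lower limit is at least $\kappa'$, and \eqref{eq:weighted} for one fixed $L$ shows that $\kappa'<\infty$.
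Letting $L\to\infty$ and then $\eps\to0$ in \eqref{eq:weighted} now proves that $\kappa$ exists and equals $\kappa'$, and also proves \ref{sb:b}.

For \ref{sb:c}, the restriction of $u$ to a line is the stationary solution of $\rd u=-u\,\rd t+\sqrt2\,\rd B$, with $B$ a standard Brownian motion.
By the Girsanov and It\^o formulae, its density on $[0,1]$ with respect to the law of $u(0)+\sqrt2B$ is bounded above and below on the unit ball of $C([0,1])$.
By Anderson's inequality, the starting point $u(0)$ cannot increase the probability of a centred ball, and requiring $\abs{u(0)}\leq\eps^2$ costs only a power of $\eps$.
The claim thus follows from the classical asymptotics $-\log\bP[\sup_{[0,1]}\abs{B}\leq\eps]\sim\pi^2/(8\eps^2)$ \citep{Chung}.
\end{proof}

The last lemma shows that a shift can help the finite-range field into the cone only through its mean jump across $\Gamma$.

\begin{lemma}
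\label{lem:box}
Fix $L,M\geq1$, $\eps>0$, and finitely many disjoint non-empty open sets $U_i\subseteq\Gamma$.
Then, as $r\to0$, uniformly in $w\in C(D)$,
\[
-\delta^{d-1}\log\bP[X_{L\delta}+w\in K_r]\geq\sum_i\abs{U_i}\,F_{L,M}\bigl((1+\eps)\Delta_{U_i}w+\eps\bigr)-o(1).
\]
\end{lemma}

\begin{proof}
For continuous $e$ on $[0,M]^{d-1}\times[1,M]$, let $Q(f,e)$ be defined as $Q(f)$, but with $Z_L(x,\pm\rho t)+e(x,t)$ in place of $Z_L(x,\pm\rho t)$.
It is log-concave in $e$ by \ref{G:lc}.
It is even in $e$, because $-Z_L(x,-t)$ has the same law as $Z_L(x,t)$.
Therefore
\begin{equation}
\label{eq:even}
Q(f,e)\leq Q(f,0)=Q(f).
\end{equation}

Let $\gamma'>0$.
For small $\gamma$, choose disjoint $\gamma$-patches in each $U_i$ as above.
For a patch $\psi\colon\Omega\to\Gamma$, let $\Omega'\defeq\{z\mid z+\delta[0,M]^{d-1}\subseteq\Omega\}$.
For $z\in\Omega'$, let $E_z$ be the event that
\[
\pm(X_{L\delta}+w)\bigl(\psi(z+\delta x)_{\pm rt}\bigr)\geq0\qquad\text{for }x\in[0,M]^{d-1},\ 1\leq t\leq M.
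\]
Write $\delta^{-\nu}w(\psi(z+\delta x)_{\pm rt})=e_z(x,t)\pm o_z(x,t)$, and put $f_z\defeq\abs{o_z}+\eps$.
The map $(x,t)\mapsto\delta^{-1}\psi(z+\delta x)_{rt}$ is within $CM(\gamma+\abs{r/\delta-\rho})$ of an isometric image of $(x,\rho t)$.
So, for small $\gamma$ and $r$, independently of $w$, \ref{coupling} and \eqref{eq:even} give
\[
\bP[E_z]\leq Q(f_z,e_z)+\gamma'\leq Q(f_z)\bigl(1+\gamma'/Q(\eps)\bigr).
\]

Let $z$ range over a translate of $(M+2L)\delta\bZ^{d-1}$, in all the patches at once.
The events $E_z$ are then independent, and all of them hold if $X_{L\delta}+w\in K_r$.
Taking logarithms and averaging over the translate, we obtain
\[
-\delta^{d-1}\log\bP[X_{L\delta}+w\in K_r]\geq\sum_\psi\int_{\Omega'}F_{L,M}(f_z)\,\rd z-\frac{\gamma'\abs{\Gamma}}{Q(\eps)}.
\]
For small $r$, the sets $\Omega'$ belonging to $U_i$ have total volume at least $(1-2\gamma)\abs{U_i}$.
Since the Jacobians are at least $1$, the average of $f_z(x,t)$ over $z$ in these sets is at most $(1-2\gamma)^{-1}\Delta_{U_i}w(t)+\eps$ for every $x$.
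Assume that $(1-2\gamma)^{-1}\leq1+\eps$.
As $F_{L,M}$ is convex and non-increasing, Jensen's inequality shows that the patches in $U_i$ contribute at least
\[
(1-2\gamma)\abs{U_i}\,F_{L,M}\bigl((1+\eps)\Delta_{U_i}w+\eps\bigr).
\]
The total error is at most $\abs{\Gamma}(2\gamma F_{L,M}(\eps)+\gamma'/Q(\eps))$, which is arbitrarily small.
\end{proof}

\section{Discussion}
\label{sec:discussion}

In level set inversion, the posterior has the form $\mu^\Phi(\rd A)\propto e^{-\Phi(A)}\,\mu(\rd A)$.
We assume that $\Phi\colon\cX\to\bR$ is Borel measurable, bounded below, and continuous at each smooth shape.
The continuity holds if $\Phi(A')$ depends continuously on the indicator function of $\overline{A'}$ in $L^1(D)$, since $A'\in B(A,r)$ forces $\overline{A'}$ to agree with $A$ outside $\{\abs{b}\leq r\}$.
Recall that a real function $I$ on a subset of the support of $\mu^\Phi$ is an \emph{OM functional} if $\mu^\Phi(B(A,r))/\mu^\Phi(B(A',r))\to e^{I(A')-I(A)}$ for all $A$ and $A'$ in its domain.
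We allow the weight of the data to depend on the resolution $r$.

\begin{corollary}
\label{cor:posterior}
Let $N$ and $J$ be as in Theorem~\ref{thm:main}, let $\Phi$ be as above, and let $A$ and $A'$ be smooth shapes.
\begin{enumerate}[label=(\alph*)]
\item\label{cor:a}
If $n_r\geq0$ and $n_r/N(r)\to\omega\in[0,\infty)$ as $r\to0$, then
\[
\lim_{r\to0}\frac{1}{N(r)}\log\frac{\mu^{n_r\Phi}(B(A,r))}{\mu^{n_r\Phi}(B(A',r))}=(\omega\Phi+J)(A')-(\omega\Phi+J)(A).
\]
\item\label{cor:b}
If $J(A)>J(A')$, then $\mu^\Phi(B(A,r))/\mu^\Phi(B(A',r))\to0$, whatever $\Phi$ is.
In particular, $J$ is constant on the smooth shapes in the domain of any OM functional of $\mu^\Phi$.
\end{enumerate}
\end{corollary}

\begin{proof}
On $B(A,r)$ we have $n_r\Phi=N(r)(\omega\Phi(A)+o(1))$ uniformly, and likewise for $A'$.
The normalising constants cancel in the ratio, so \ref{cor:a} follows from Theorem~\ref{thm:main}.
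Taking $n_r=1$ gives \ref{cor:b}.
\end{proof}

Part \ref{cor:b} shows that a degeneracy of the kind found by \citet{LST} on the sphere persists on the space of shapes.
Moreover, $\emptyset$ and $D$ are atoms of $\mu^\Phi$, so balls about them eventually outweigh those about any given smooth shape.
Part \ref{cor:a} shows what takes the place of the OM functional: when the weight of the data is comparable to $N(r)$, smooth shapes are ranked by $\omega\Phi+J$.
For planar fields with $\nu\leq\frac12$, this is the objective of perimeter regularisation.
The condition $\nu>1$, under which \citet{DDEHS} obtain samples of finite perimeter, lies entirely in the other regime, where the penalty is strictly stronger.

\begin{proposition}
\label{prop:J}
Suppose that $d\geq3$ or $\nu>\frac12$.
There is $c>0$, depending only on $d$ and $\nu$, such that $J(A)\geq c\Per(A)$ for all smooth shapes $A$.
On the other hand, $J$ is unbounded on a family of smooth shapes of bounded perimeter.
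\end{proposition}

\begin{proof}
We first show that every $f\in H^s(\bR)$ satisfies
\begin{equation}
\label{eq:zeros}
\sum_{f(t)=0}\abs{f'(t)}^2\leq C\norm{f}_{H^s}^2 .
\end{equation}
Fix $\theta'\in(\frac12,1)$ with $\theta'\leq s-1$.
Given zeros $t_1<\dots<t_n$, put $t_{n+1}\defeq\infty$ and $I_i\defeq[t_i,\min\{t_{i+1},t_i+1\}]$.
Either $I_i$ has length $1$, or $f'$ vanishes somewhere in $I_i$ by Rolle's theorem.
In both cases the Sobolev embedding gives
\[
\abs{f'(t_i)}^2\leq C\int_{I_i}\abs{f'}^2+C\iint_{I_i\times I_i}\frac{\abs{f'(t)-f'(t')}^2}{\abs{t-t'}^{1+2\theta'}}\,\rd t\,\rd t',
\]
and summing over $i$ proves \eqref{eq:zeros}.

An admissible $v$ vanishes on $\Gamma$, so $\nabla v=(\partial_{\nn}v)\nn$ there.
Apply \eqref{eq:zeros} on the lines parallel to the $j$th axis and integrate.
By the area formula, $\int_\Gamma(\partial_{\nn}v)^2\abs{\nn_j}^3\leq C\norm{v}_H^2$.
Summing over $j$ gives $\int_\Gamma(\partial_{\nn}v)^2\leq C\norm{v}_H^2$, with $C$ independent of $A$.
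Hence $J(A)\geq\abs{\Gamma}\inf_{a>0}(ca^2+\kappa a^{-p})$, which is the first claim.

For the second, fix $A$ and consider the shells $A_\tau\defeq\{0<b<\tau\}$, $0<\tau<\eta$, whose perimeters are bounded.
A function $v$ admissible for $A_\tau$ satisfies $\int_0^\tau\partial_tv(x_t)\,\rd t=0$ for almost every $x\in\Gamma$.
By \eqref{eq:trace}, $\norm{\partial_{\nn}v}_{L^2(\Gamma)}\leq C\tau^\theta\norm{v}_H$.
Jensen's inequality now gives $J(A_\tau)\geq\inf_{y>0}(\frac12y^2+c(\tau^\theta y)^{-p})$, which tends to infinity as $\tau\to0$.
\end{proof}

Thus $J$ is a multiple of the perimeter if and only if $d=2$ and $\nu\leq\frac12$.
In every other case, the prior also penalises parallel interfaces for being close to one another.

\section{Future work}
\label{sec:future}

Theorem~\ref{thm:main} concerns a fixed smooth centre.
It does not describe the most massive ball of radius $r$, whose centre may have structure on the scale $r$, and we make no claim about the convergence of such centres.
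A $\Gamma$-convergence theorem covering all sets of finite perimeter would be the natural next step.
It would also be useful to treat the measure of the symmetric difference in place of $d_\cX$, and to find the value of the constant $\sigma$, which our proof defines only as a limit.

\end{document}
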